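\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Event-Triggered Robo-Advising:\\ Sharp Rates for the Tradeoff between Timeliness and Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robo-advisor that interacts often with its client has current information about her risk aversion, but her reports are biased by recent returns. Capponi, \'Olafsson and Zariphopoulou optimize this tradeoff over periodic schedules. We determine the optimum, up to constant factors, over all stopping times. We work in the long-run version of their model: returns are conditionally Gaussian, the bias is proportional to the average return surprise since the previous interaction, and reports are taken at face value. If information may be $L$ periods old on average, periodic interaction leaves a bias of order $L^{-1/2}$, whereas the optimal order is $L^{-\kappa}$, with $\kappa=(4+\sqrt7)/6$. For a fixed sensitivity to returns and preference shocks of small probability $p$, the optimal personalization loss has order $p^{1/3}$, $p^{1/2}$, $p^{\kappa/(1+\kappa)}$ or $p^{\kappa}$, according to whether interaction is triggered by the calendar, by client events, by the market, or by both client events and the market. For a fixed client, the optimal loss vanishes as monitoring becomes continuous if and only if market triggers are allowed. When the bias is measured by the norm of $d$ return surprises with a common volatility, timing improves its order if and only if $d\le2$.
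\end{abstract}

\section{Introduction}

A robo-advisor knows its client's risk profile through what she reports. A report ages, because the client's circumstances change. It is also distorted from the start, because she feels bolder after a rally and more cautious after a decline. The robo-advisor must therefore decide when to ask.

\citet{COZ}, henceforth C\'OZ, turn this question into a quantitative problem. In their model, a report is biased by the average return surprise since the previous interaction. Long gaps average this surprise out, and short gaps keep the information current. Their general framework admits any sequence of stopping times as a schedule, including schedules triggered by client events, economic regimes and market moves. They solve the problem for equally spaced times, where they find an optimal frequency for an approximation of their personalization measure. This leaves open how much personalization can be attained, and whether the tradeoff is caused by the client's behavior or by the use of a calendar.

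We answer both questions for the long-run version of their model, with conditionally Gaussian returns and reports taken at face value. The robo-advisor can wait until returns since the last report have roughly met expectations, because the client is then nearly unbiased. The difficulty is that the market sometimes stays away from its trend for a very long time. The robo-advisor must then either let its information age or accept a biased report, and it has to act on that report while it waits for a better one.

We show that, if the average age of information is at most $L$, the smallest attainable bias has order
\[
L^{-\kappa},\qquad \kappa=\frac{4+\sqrt7}{6}\approx1.108,
\]
compared with $L^{-1/2}$ for periodic interaction. The lower bound covers all schedules. The upper bound is attained by a simple rule: interact when the average surprise falls to a fixed fraction of its value at the last report, subject to a floor and a deadline. The exponent does not depend on the volatility levels or on the dynamics of the economic regime.

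We then determine the order of the optimal personalization loss for every combination of triggers. With the client's sensitivity to returns fixed and preference shocks of probability $p$ per period, the orders are $p^{1/3}$ for calendar schedules, $p^{1/2}$ for client triggers, about $p^{0.526}$ for market triggers, and about $p^{1.108}$ for both. Observing the economic regime changes none of them. Thus, when shocks are rare, watching the market is worth more than knowing exactly when the client's preferences change, although the market carries no information about those changes.

We also hold the client fixed and let the time step tend to zero. The loss of schedules that ignore the market stays bounded away from zero, while the optimal loss with market triggers tends to zero. In this limit the tradeoff disappears, and the robo-advisor never has to overrule a report.

Finally, we identify when the tradeoff cannot be removed. Suppose the bias is measured by the norm of the average surprise in $d$ assets with a common volatility. For $d=2$ the optimal bias is $L^{-1}\exp(\Theta(\sqrt{\log L\log\log L}))$. For $d\ge3$ no schedule improves on periodic interaction by more than a constant factor.

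Section~\ref{sec:lit} discusses related work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:opt} presents the schedule and the optimal tradeoff. Section~\ref{sec:perf} draws the consequences for personalization, and Section~\ref{sec:end} concludes. Appendix~\ref{app:A} studies a single interval between interactions. Appendices~\ref{app:B} and~\ref{app:C} prove the results of Sections~\ref{sec:opt} and~\ref{sec:perf}.

\section{Literature Review}\label{sec:lit}

The risk aversion model, the bias and the personalization measure are due to C\'OZ. Their Proposition~5.1 treats periodic schedules, and the calendar rate $p^{1/3}$ can be read off from the approximation given there. Their Remark~5.2 observes that interactions prompted by extreme returns would magnify the bias. Our schedules use market triggers in the opposite direction. The idea that infrequent evaluation softens the reaction to returns goes back to \citet{BT}.

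The closest later study is \citet{Keffert}, who considers mismeasured and changing risk preferences, and finds that client-initiated interactions and averaging of reports improve personalization. \citet{LSW} choose a fixed interaction period under forward performance criteria. \citet{ACRS} and \citet{WW} study how to learn risk aversion from the client's choices or scores. To our knowledge, neither lower bounds over all stopping times nor the rates obtained here with market triggers were known.

From a methodological standpoint, our problem belongs to event-triggered sampling. \citet{AB} and \citet{SPU} show that threshold rules outperform signal-independent sampling of a Brownian motion. In their problems the sampler watches the process being tracked. A market trigger instead watches the source of the measurement error. The average of a stopped random walk is the payoff in the problem of \citet{CR}, where it is maximized once. Here its absolute value is minimized repeatedly, and each outcome sets the cost of waiting for the next. The role of dimension reflects the recurrence theorem of \citet{Polya}. Our proofs use standard tools: martingale moment inequalities, a discrete form of Tanaka's formula, occupation-time estimates and Foster--Lyapunov drift inequalities.

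\section{Modeling Framework}\label{sec:model}

\subsection{Market Dynamics}

The return surprise in period $n\ge1$, that is, the return minus its conditional mean, is
\[
X_n=\sigma_nG_n,\qquad \sigma_n=\sigma(Y_{n-1})\in[\sigma_-,\sigma_+]\subset(0,\infty).
\]
The $G_n$ are independent standard Gaussian vectors in $\mathbb R^d$. The economic regime $(Y_n)_{n\ge0}$ is any process independent of them. In C\'OZ, $d=1$ and $Y$ is a finite Markov chain. We take $d=1$ unless stated otherwise.

\subsection{Client's Risk Aversion Process}

The client's risk aversion is $\gamma_n^C=\bar\gamma_n(Y_n)\,e^{\epsilon_1+\dots+\epsilon_n}$, where the known positive function $\bar\gamma_n$ accounts for age and the business cycle. The variables $\epsilon_n$ are i.i.d.\ and independent of $(Y,G)$. With probability $p\in(0,1/2]$ there is a \emph{shock}, and $\epsilon_n$ is drawn from $\mathcal N(-\sigma_\epsilon^2/2,\sigma_\epsilon^2)$, where $\sigma_\epsilon>0$. Otherwise $\epsilon_n=0$. We write $(\F_n)$ for the filtration generated by $Y$, $X$ and $\epsilon$.

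\subsection{Interaction between Client and Robo-Advisor}

A \emph{schedule} is a sequence of $(\F_n)$-stopping times $T_k$, with $T_0=0$, strictly increasing while finite. Put $\phi_k=T_{k+1}-T_k$. The average surprise behind report $k\ge1$ and its size are
\[
\bar X_k=\frac1{\phi_{k-1}}\sum_{T_{k-1}<n\le T_k}X_n,\qquad b_k=|\bar X_k|,
\]
and $\bar X_0=0$, $b_0=0$. At time $T_k$ the client reports $\gamma^C_{T_k}e^{-\beta\bar X_k}$, where $\beta>0$. This is the specification in Section~5.1 of C\'OZ, with the fixed period replaced by the length of the last interval.

The robo-advisor's model $\gamma_n$ is the latest report, adjusted for changes in $\bar\gamma_n(Y_n)$. For $T_k\le n<T_{k+1}$, its logarithmic error is therefore
\begin{equation}\label{eq:error}
u_n:=\log\frac{\gamma_n^C}{\gamma_n}=\beta\bar X_k+\zeta_n,\qquad \zeta_n:=\sum_{T_k<j\le n}\epsilon_j.
\end{equation}
For such $n$, we call $a_n:=n-T_k$ the \emph{age} and $\bar b_n:=b_k$ the \emph{bias} of the report in use.

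\subsection{Personalization Criterion}

For a nonnegative process $U$, let $\av U_T=T^{-1}\sum_{n<T}\E[U_n]$ and $\av U=\limsup_{T\to\infty}\av U_T$. We consider two personalization losses,
\[
\R=\av{|\gamma^C/\gamma-1|}=\av{|e^u-1|},\qquad \R^{\log}=\av{|u|}.
\]
The first is the long-run version of the measure of C\'OZ. The second is its linearization.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $d$, $\sigma_\pm$, a parameter $K\ge1$ where one appears, and, in Section~\ref{sec:perf} and Appendix~\ref{app:C}, on $\sigma_\epsilon$. We write $x\asymp y$ if $cy\le x\le Cy$.

\section{Optimal Interaction Schedule}\label{sec:opt}

The tradeoff between timeliness and bias is described by the frontier
\[
F_d(L):=\inf\big\{\av{\bar b}:\ \text{schedules with }\av a\le L\big\},\qquad L=1,2,\dots
\]
A schedule with period $L$ has $\av{\bar b}\asymp L^{-1/2}$. For $d>1$, the frontier applies when one schedule serves clients who follow different combinations of assets. If a client's bias is $\beta\,w\cdot\bar X_k$ and $w$ is uniform on the unit sphere, the mean absolute bias across clients is a constant multiple of $b_k$. Define
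\begin{equation}\label{eq:exp}
\nu=\frac{\sqrt7-2}{3},\qquad \kappa=1+\frac\nu2=\frac{4+\sqrt7}{6},\qquad\text{so that}\qquad \nu=\frac23-\frac1{2\kappa}.
\end{equation}

\begin{thm}\label{thm:frontier}
For all sufficiently large $L$:
\begin{itemize}
\item[(i)] $F_1(L)\asymp L^{-\kappa}$;
\item[(ii)] $L^{-1}e^{c\sqrt{\log L\log\log L}}\le F_2(L)\le L^{-1}e^{C\sqrt{\log L\log\log L}}$;
\item[(iii)] $F_d(L)\asymp L^{-1/2}$ for $d\ge3$.
\end{itemize}
The upper bounds are attained by schedules that depend only on $X$ and satisfy $\phi_k\le L$ for all $k$. The lower bounds hold even if the entire path of $Y$ is known at time zero.
\end{thm}

We next describe the schedule for $d=1$. Starting from an interaction time, let $S_t$ be the sum of the next $t$ surprises, and let $B_t=|S_t|/t$. For a tolerance $\lambda\in(0,1]$, define
\begin{equation}\label{eq:rule}
\tau_\lambda=\min\{t\ge1:B_t\le\lambda\}\wedge\lceil\lambda^{-1/\kappa}\rceil.
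\end{equation}

\begin{prop}\label{prop:rule}
Let $d=1$ and $K\ge1$. There is $\alpha\in(0,1]$, depending only on $K$ and $\sigma_\pm$, with the following property. For every integer $L\ge1$, the schedule
\[
\phi_k=\tau_{\lambda_k},\qquad \lambda_k=\max\{\alpha(b_k\wedge1),\,L^{-\kappa}\},
\]
satisfies $\phi_k\le L$ and $\av{e^{K\bar b}-1}\le CL^{-\kappa}$. Its long-run expected number of interactions per period is at most $CL^{-\kappa(1-\nu)}$. If $pL\le2$, the same conclusions hold when each interval is also ended by the first shock.
\end{prop}

The exponent has the following heuristic explanation. Suppose that recovering from a report with bias $b$ costs about $b^\nu$. Finding a smaller bias takes about $N=b^{-2/3}$ periods. With probability about $\sqrt{N/D}$, the market first leaves on an excursion that outlasts a deadline $D$. Waiting until the deadline costs $bD$. The report then has bias about $D^{-1/2}$, and recovering from it costs $D^{-\nu/2}$. These costs balance at $D=b^{-1/\kappa}$. Requiring the total $b\sqrt{ND}$ to equal $b^\nu$ gives the last equation in \eqref{eq:exp}, that is, $3\nu^2+4\nu=1$.

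\section{Performance of Interaction Schedules}\label{sec:perf}

\subsection{Triggers and Optimal Personalization}

We distinguish four classes of schedules by the processes generating the filtration in which the $T_k$ are stopping times.

\begin{thm}\label{thm:loss}
Let $d=1$, $K\ge1$, $p\le1/2$ and $K^{-1}\le\beta\le Kp^{-1/2}$. The infimum of $\R^{\log}$ over each class has the following order, uniformly in $\beta$ and $p$:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l}
\text{Class}&\text{Observed processes}&\text{Optimal loss}\\ \hline
\text{calendar}&Y&\beta^{2/3}p^{1/3}\\
\text{client-triggered}&Y,\epsilon&\beta p^{1/2}\\
\text{market-triggered}&Y,X&(\beta p^{\kappa})^{1/(1+\kappa)}\\
\text{unrestricted}&Y,X,\epsilon&\beta p^{\kappa}
\end{array}
\]
If $\beta\le K$, the same orders hold for $\R$. The lower bounds in the first two rows hold for $\R$ in the whole range of $\beta$. Each order is attained without observing $Y$ separately.
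\end{thm}

The two kinds of trigger are complements. Client triggers can remove the term $\zeta_n$ from \eqref{eq:error}, but they sample the client's mood at an arbitrary moment. Market triggers select a good moment, but cannot tell when a new report is needed. For fixed $\beta$, the two together give a loss of smaller order than the frequency $p$ of shocks.

This last gain does not require more contact with the client. By Proposition~\ref{prop:rule}, the unrestricted rate is attained with $O(p^{\kappa(1-\nu)})$ interactions per period, where $\kappa(1-\nu)\approx0.869$. The periodic schedule that attains the calendar rate uses order $p^{2/3}$, which is more.

\begin{rem}
The upper bounds use only that the logarithmic bias of report $k$ is at most $\beta b_k$ in absolute value. They therefore hold for nonlinear, contrarian or time-varying reactions with this property. The robo-advisor needs to observe the surprises, but does not need to know the reaction well enough to subtract it. \hfill\qed
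\end{rem}

\subsection{Continuous Monitoring}

Let one period last $h$ years, and fix the client in calendar time. Surprises are $\sqrt h\,\sigma_nG_n$, shocks have probability $p=p_0h$, and the logarithmic bias is $\beta_0$ times the annualized average surprise. This is the model of Section~\ref{sec:model} with $\beta=\beta_0h^{-1/2}$. Constants may now depend on $p_0,\beta_0>0$.

\begin{cor}\label{cor:cont}
Let $d=1$ and $h\to0$.
\begin{itemize}
\item[(i)] Over calendar and client-triggered schedules, both $\R$ and $\R^{\log}$ stay bounded away from zero.
\item[(ii)] The infimum of $\R^{\log}$ has order $h^{(\kappa-1/2)/(1+\kappa)}$ over market-triggered schedules, and order $h^{\kappa-1/2}$ over unrestricted schedules.
\item[(iii)] For each $\ell>0$, there are market-triggered schedules with at most $2/\ell$ interactions per year in the long run, for which $\av{e^{\beta\bar b}-1}\to0$ and $\limsup_{h\to0}\R\le2p_0\ell$. In particular, the infimum of $\R$ over market-triggered schedules tends to zero.
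\end{itemize}
\end{cor}

The schedule in (iii) adds one well-timed follow-up to each review. With $d$ assets and an average age of $\ell$ years, the smallest annualized bias is $h^{-1/2}F_d(\lceil\ell/h\rceil)$. By Theorem~\ref{thm:frontier}, it tends to zero if and only if $d\le2$.

\section{Concluding Remarks}\label{sec:end}

When a client reacts to the average performance of one market since her last report, the timing of interaction changes the order of the personalization loss. Market triggers remove the loss in the limit of continuous monitoring. When three or more return surprises must be controlled together, periodic interaction already has the optimal order of bias.

Our results identify orders of magnitude. They do not give leading constants or the size of the gain at a particular calibration. They also rely on the client's reference window being reset at each interaction, as it is in C\'OZ. A bias with a fixed memory, or a robo-advisor that combines several reports, leads to a different problem.

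\appendix

\section{Properties of a Single Interaction Interval}\label{app:A}

In all proofs we add the path of $Y$ to $\F_0$. This enlarges the set of schedules, and the schedules we construct do not use it. Conditionally on $\F_{T_k}$, the walk $S$ then has independent Gaussian increments with known standard deviations in $[\sigma_-,\sigma_+]$, and is independent of the future shocks. The estimates below are uniform in these standard deviations. They therefore apply under $\E_k:=\E[\,\cdot\mid\F_{T_k}]$. All stopping times $\tau$ in this appendix are bounded and at least $1$.

\subsection{One Asset}

\begin{lem}\label{lem:basic}
Let $d=1$ and let $N\ge1$ be an integer.
\begin{itemize}
\item[(a)] $\E S_\tau^2\asymp\E\tau$. If $\tau\le N$, then $\E\tau\le C\sqrt N\,\E|S_\tau|$.
\item[(b)] If $\P(\tau\ge N)\ge1/2$, then $\E|S_\tau|\ge c\sqrt N$.
\item[(c)] $\P(\min_{t\le N}B_t\le x)\le CxN^{3/2}$ for $x>0$.
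\end{itemize}
\end{lem}

\paragraph{Proof of Lemma \ref{lem:basic}:}
The first claim is optional stopping. If $\tau\le N$, the inequalities of Burkholder and Cauchy--Schwarz give
\[
\E S_\tau^4\le C\,\E\Big(\sum_{t\le\tau}X_t^2\Big)^2\le CN\,\E\sum_{t\le\tau}X_t^4\le CN\,\E\tau.
\]
Combining this with H\"older's inequality $(\E S_\tau^2)^3\le(\E|S_\tau|)^2\,\E S_\tau^4$ proves (a). For (b), apply (a) to $\tau\wedge N$ and use that $|S|$ is a submartingale. For (c), sum the bounds $\P(|S_t|\le xt)\le Cx\sqrt t$. \hfill\qed

\medskip
For $\lambda\in(0,1]$, write $N=\lceil\lambda^{-2/3}\rceil$ and $D=\lceil\lambda^{-1/\kappa}\rceil$. By \eqref{eq:exp},
\begin{equation}\label{eq:scales}
N\le D,\qquad \lambda\sqrt{ND}\asymp\lambda^\nu,\qquad \lambda D\asymp D^{-\nu/2}\asymp\lambda^{1-1/\kappa}\ge\lambda^\nu.
\end{equation}
The next lemma bounds the cost of any stopping rule. Put $v(b)=(b\wedge1)^\nu$.

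\begin{lem}\label{lem:lower}
Let $d=1$. There is $c_1\in(0,1]$ such that, for every $\lambda>0$ and every $\tau$,
\[
\E\big[\lambda\tau+v(B_\tau)\wedge\lambda^{1-1/\kappa}\big]\ge c_1\lambda^\nu.
\]
\end{lem}

\paragraph{Proof of Lemma \ref{lem:lower}:}
For $\lambda>1$, the term $\lambda\tau$ suffices. Let $\lambda\le1$ and $w=\lambda^{1-1/\kappa}$, so that $v(B_\tau)\wedge w=B_\tau^\nu\wedge w$. Denote the expectation by $J$.

Suppose first that $\P(\tau\ge N)<1/2$. By Lemma~\ref{lem:basic}(c), there is a constant $\delta\in(0,1)$ with $\P(\min_{t\le N}B_t\le\delta\lambda)\le1/4$. Hence $\P(B_\tau>\delta\lambda)\ge1/4$. Since $w\ge\lambda^\nu$, we get $J\ge(\delta\lambda)^\nu/4$.

Otherwise, put $x=|S_{\tau\wedge D}|/\sqrt D$. Lemma~\ref{lem:basic}(b) gives $\E x\ge c\sqrt{N/D}$. We claim that
\[
wx\le\lambda S_{\tau\wedge D}^2+\lambda\tau+C(B_\tau^\nu\wedge w).
\]
Note that $w\le\lambda D$. If $x\ge1$, then $wx\le\lambda Dx^2$, which is the first term. If $x<1$ and $\tau>D$, then $wx\le\lambda\tau$. If $x<1$ and $\tau\le D$, then $B_\tau\ge x/\sqrt D$, so $B_\tau^\nu\ge xD^{-\nu/2}\ge cwx$; also $w\ge wx$. This proves the claim. Taking expectations and using Lemma~\ref{lem:basic}(a) and \eqref{eq:scales}, we obtain $CJ\ge w\sqrt{N/D}\ge c\lambda^\nu$. \hfill\qed

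\medskip
The rule \eqref{eq:rule} matches this bound, even if it can be interrupted. Put $V(b)=b^\nu+e^{Kb}\one_{\{b>1\}}$.

\begin{lem}\label{lem:upper}
Let $d=1$ and $\lambda\in(0,1]$. Then $\P(\tau_\lambda\ge t)\le C\sqrt{N/t}$ for all integers $t\ge1$. Let $\theta\ge1$ be a geometric time, independent of $S$, with parameter $q\in[0,1/2]$ such that $qD\le2$; if $q=0$, set $\theta=\infty$. Then
\[
\E[\tau_\lambda\wedge\theta]\asymp\lambda^{\nu-1},\qquad \E V(B_{\tau_\lambda\wedge\theta})\le C_1\lambda^\nu,
\]
where $C_1$ depends only on $K$ and $\sigma_\pm$.
\end{lem}

\paragraph{Proof of Lemma \ref{lem:upper}:}
Write $\tau=\tau_\lambda$.

\emph{Step 1: Upper bounds on the duration.} Let $\delta=N^{-1/2}$, and let $f$ be the density of a standard Gaussian variable $G$. For $s\in\mathbb R$ and $\sigma\in[\sigma_-,\sigma_+]$,
\begin{align*}
\E|s+\sigma G|-|s|&=2\E(\sigma G-|s|)^+\le2\sigma f(s/\sigma),\\
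\P(|s+\sigma G|\le\delta)&=\frac{f(s/\sigma)}{\sigma}\int_{-\delta}^{\delta}\cosh(ys/\sigma^2)\,e^{-y^2/(2\sigma^2)}\,dy\ge c\,\delta f(s/\sigma).
\end{align*}
Thus $\E[|S_{t+1}|-|S_t|\mid\F_t]\le C\sqrt N\,\P(|S_{t+1}|\le\delta\mid\F_t)$. If $\tau>t\ge N$ and $|S_{t+1}|\le\delta$, then $B_{t+1}\le N^{-3/2}\le\lambda$, so $\tau=t+1$. Summing over $t$,
\begin{equation}\label{eq:local}
\E|S_\tau|\le\E|S_{\tau\wedge N}|+C\sqrt N\sum_{t\ge N}\P(\tau=t+1)\le C\sqrt N.
\end{equation}
By Lemma~\ref{lem:basic}(a), $t\,\P(\tau\ge t)\le\E[\tau\wedge t]\le C\sqrt{Nt}$. This is the tail bound. Taking $t=D$ gives $\E\tau\le C\lambda^{\nu-1}$.

\emph{Step 2: Lower bound on the duration.} By Lemma~\ref{lem:basic}(c), $\P(\tau<\lceil\delta_0N\rceil)\le1/2$ for a small constant $\delta_0$. Hence $\E|S_\tau|\ge c\sqrt N$ by Lemma~\ref{lem:basic}(b). Since $|S_\tau|\le\lambda\tau$ unless $\tau=D$,
\[
c\sqrt N\le\lambda\E\tau+\big(\E S_\tau^2\;\P(\tau=D)\big)^{1/2}\le C\,\E\tau/\sqrt D.
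\]
Here we used $\P(\tau=D)\le\E\tau/D$ and $\lambda\le CD^{-1/2}$. So $\E\tau\ge c\lambda^{\nu-1}$. By independence, $\E[\tau\wedge\theta]\ge(1-q)^D\,\E\tau\ge\E\tau/16$.

\emph{Step 3: The new report.} We have $V(B_{\tau\wedge\theta})\le V(B_\tau)+V(B_\theta)\one_{\{\theta\le\tau\}}$. Gaussian tails give $\E[e^{KB_t};B_t>1]\le Ce^{-ct}$. On $\{\tau<D\}$ we have $V(B_\tau)\le\lambda^\nu$. On $\{\tau=D\}$ we have $B_\tau^\nu\le D^{-\nu/2}(1+S_\tau^2/D)$. Therefore
\[
\E V(B_\tau)\le\lambda^\nu+CD^{-\kappa}\E\tau+Ce^{-cD}\le C\lambda^\nu.
\]
Next, H\"older's inequality, \eqref{eq:local} and the tail bound give
\[
\E[B_t^\nu;\tau\ge t]\le t^{-\nu}(\E|S_{\tau\wedge t}|)^\nu\,\P(\tau\ge t)^{1-\nu}\le C\sqrt N\,t^{-(1+\nu)/2}.
\]
It follows that
\[
\E[V(B_\theta);\theta\le\tau]\le q\sum_{t\le D}\E[V(B_t);\tau\ge t]\le Cq\sqrt N\,D^{(1-\nu)/2}\le C\sqrt{ND}\,D^{-\kappa}\le C\lambda^\nu. \tag*{\qedsymbol}
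\]

\subsection{Several Assets}

\begin{lem}\label{lem:two}
Let $d=2$.
\begin{itemize}
\item[(a)] $\P(\min_{t\le n}B_t\le2/n)\ge c/\log n$ for integers $n\ge2$.
\item[(b)] $\P(B_\tau\le x)\le Cx\,\E\tau$ for $x>0$.
\item[(c)] If $A\ge2$ and $0<x\le A^{-4}$, then $\P(\min_{t\le A^2/x}B_t\le x)\le CA^{-2}+C\log A/\log(1/x)$.
\end{itemize}
\end{lem}

\paragraph{Proof of Lemma \ref{lem:two}:}
An increment over $t$ periods lies in a given disc of radius $r$ with probability at most $Cr^2/t$. If the disc is centered at the origin and $r^2\le t$, the probability is at least $cr^2/t$.

(a) Let $Q$ count the times $t\in[n/2,n]$ with $|S_t|\le1$. Then $\E Q\ge c$ and $\E Q^2\le C\log n$, and $\P(Q>0)\ge(\E Q)^2/\E Q^2$.

(b) We have $\P(\tau>1/x)\le x\E\tau$. For $t\le1/x$, conditioning at time $\lfloor t/2\rfloor$ gives
\[
\P(\tau=t,\,B_t\le x)\le Cx^2t\,\P(\tau>\lfloor t/2\rfloor)\le Cx\,\P(\tau>\lfloor t/2\rfloor).
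\]
The last probabilities sum to at most $2\E\tau$.

(c) Put $t_1=1/(Ax)$, $t_2=A^2/x$ and $r=A^2$. Times $t<t_1$ contribute at most $\sum_{t<t_1}Cx^2t\le CA^{-2}$. For $t\in[t_1,t_2]$, the event $B_t\le x$ implies $|S_t|\le r$. Let $Q$ count the times $t\in[t_1,2t_2]$ with $|S_t|\le2r$, so that $\E Q\le Cr^2\log A$. Conditionally on the history up to a first time in $[t_1,t_2]$ with $|S_t|\le r$, the mean of $Q$ is at least
\[
\sum_{r^2\le j\le t_2}cr^2/j\ge cr^2\log(1/x),
\]
because $t_2/r^2\ge x^{-1/2}\ge4$. Dividing the two bounds proves the claim. \hfill\qed

\begin{lem}\label{lem:three}
If $d=3$, then $\E[1/B_\tau]\le C\sqrt{\E\tau}$.
\end{lem}

\paragraph{Proof of Lemma \ref{lem:three}:}
Let $g(s,y)=\E|s+\sqrt y\,G|^{-1}$. Since $1/|s|$ is superharmonic in $\mathbb R^3$, the function $g$ is nonincreasing in $y$ and at most $1/|s|$. Since $\frac12\Delta|s|=1/|s|$,
\[
\E|s+\sigma G|-|s|=\int_0^{\sigma^2}g(s,y)\,dy\ge\sigma^2g(s,\sigma^2).
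\]
Put $H_t=t/|S_t|$ and $H_0=0$. With $\sigma$ the volatility of the next increment,
\[
\E[H_{t+1}\mid\F_t]-H_t\le g(S_t,\sigma^2)\le\sigma_-^{-2}\,\E[|S_{t+1}|-|S_t|\mid\F_t].
\]
Summing up to $\tau$ gives $\E H_\tau\le C\E|S_\tau|\le C\sqrt{\E\tau}$. \hfill\qed

\section{Proofs and Auxiliary Results for Section \ref{sec:opt}}\label{app:B}

Below, $\sum_k$ runs over the indices with $T_k<T$.

\paragraph{Proof of Proposition \ref{prop:rule}:}
Put $\lambda_*=L^{-\kappa}$. Since $\lambda_k\ge\lambda_*$, every deadline is at most $L$. Lemma~\ref{lem:upper} applies to each interval, with $q=0$, or with $q=p$ if shocks end intervals. Choose $\alpha$ such that $C_1\alpha^\nu\le1/2$. If $\lambda_k=\lambda_*$, then $\lambda_k^\nu\le C\lambda_*\E_k\phi_k$. Hence, in all cases,
\begin{equation}\label{eq:floor}
\lambda_k^\nu\le\alpha^\nu V(b_k)+C\lambda_*\E_k\phi_k,
\end{equation}
and so $\E_kV(b_{k+1})\le\frac12V(b_k)+C\lambda_*\E_k\phi_k$. We sum over $k$, using $V(b_0)=0$ and $\sum_k\phi_k\le T+L$. All expectations are finite, so
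\[
\E\sum_kV(b_k)\le C\lambda_*(T+L).
\]
For $b_k>0$ we have $\E_k\phi_k\le C(b_k\wedge1)^{\nu-1}$. Therefore $(e^{Kb_k}-1)\E_k\phi_k\le CV(b_k)$, which gives $\av{e^{K\bar b}-1}\le C\lambda_*$. Summing \eqref{eq:floor} and using $\lambda_k\ge\lambda_*$ bounds the expected number of interactions by $C\lambda_*^{1-\nu}(T+L)$. \hfill\qed

\medskip
For the lower bounds, we first show that a timely schedule cannot avoid biased reports.

\begin{lem}\label{lem:count}
There is $c_0\in(0,1)$ with the following property. Let $M\ge1$ be an integer and suppose that
\begin{equation}\label{eq:age}
\av{\one_{\{a\ge M\}}}\le1/8.
\end{equation}
Then, for all large $T$:
\begin{itemize}
\item[(a)] $\E\sum_k\one\{b_k\ge c_0M^{-1/2}\}\ge cT/M$;
\item[(b)] if $x<c_0M^{-1/2}$ and $\av{\one_{\{\bar b>x\}}}\le1/4$, then $\E\sum_{k\ge1}\one\{b_{k-1}\le x<b_k\}\ge cT/M$.
\end{itemize}
\end{lem}

\paragraph{Proof of Lemma \ref{lem:count}:}
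Let $U_n$ be the first coordinate of $X_1+\dots+X_n$. For an integer $J\ge2$ and $n\ge M$, put $n'=n+JM$. Let $E_n$ be the event that $|U_j-U_i|\ge\sqrt M$ for all $i\in(n-M,n]$ and $j\in(n'-M,n']$.

By Kolmogorov's inequality, in each of these two windows $U$ stays within $4\sigma_+\sqrt M$ of its final value, except with probability at most $1/16$. For a large enough constant $J$, we also have $\P(|U_{n'}-U_n|<(8\sigma_++1)\sqrt M)\le1/8$. Thus $\P(E_n)\ge3/4$.

Suppose that $E_n$ occurs and that $a_n,a_{n'}<M$. The times $i=n-a_n$ and $j=n'-a_{n'}$ are interaction times in the two windows. The average surprise over $(i,j]$ has norm at least $c_0M^{-1/2}$, where $c_0=1/(J+1)$. It is a convex combination of the $\bar X_k$ with $T_k\in(n,n']$, so one of these has $b_k\ge c_0M^{-1/2}$.

By \eqref{eq:age}, the expected number of such $n$ with $n'<T$ is at least $T/2-o(T)$. Each $k$ is obtained from at most $JM$ values of $n$, which proves (a). For (b), require also that $\bar b_n\le x$. At least $T/4-o(T)$ values of $n$ remain in expectation, and for each of them the bias crosses $x$ upward at some $T_k\in(n,n']$. \hfill\qed

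\medskip
Call period $n$ \emph{clean} if no shock has occurred in $(n-a_n,n]$.

\begin{lem}\label{lem:main}
Let $d=1$ and assume \eqref{eq:age}. Then $\av{\bar b\wedge1}\ge cM^{-\kappa}$. If $pM\le4$, then also $\av{(\bar b\wedge1)\one_{\rm clean}}\ge cM^{-\kappa}$.
\end{lem}

\paragraph{Proof of Lemma \ref{lem:main}:}
For the first claim, put $q=0$ and $\theta_k=\infty$. For the second, put $q=p$ and let $\theta_k$ be the waiting time from $T_k$ to the next shock. Let $\rho$ be the average to be bounded, and $\rho_T$ its version with horizon $T$. Put $x_k=b_k\wedge1$ and $\phi_k'=\phi_k\wedge\theta_k\wedge(T-T_k)$. Then $T\rho_T=\E\sum_kx_k\phi_k'$.

On $\{T_k<T,\ b_k>0\}$, apply Lemma~\ref{lem:lower} with $\tau=\phi_k'$ and $\lambda=(2/c_1)^{1/\nu}x_k$. If $T_{k+1}<T$ and $\phi_k'\ne\theta_k$, then $B_\tau=b_{k+1}$. Hence
\[
v(B_\tau)\wedge\lambda^{1-1/\kappa}\le v(b_{k+1})\one_{\{T_{k+1}<T\}}+\lambda^{1-1/\kappa}\one_{\{\phi_k'=\theta_k\}}+\one_{\{T_{k+1}\ge T\}}.
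\]
By Wald's identity, $\E_k\one_{\{\phi_k'=\theta_k\}}=q\,\E_k\phi_k'$. We obtain
\[
2v(b_k)\le C\big(x_k+qx_k^{1-1/\kappa}\big)\E_k\phi_k'+\E_k\big[v(b_{k+1})\one_{\{T_{k+1}<T\}}+\one_{\{T_{k+1}\ge T\}}\big],
\]
which also holds if $b_k=0$. We sum over $k$, absorb the terms $v(b_{k+1})$ into the left side, and apply Jensen's inequality. This gives
\[
\E\sum_kv(b_k)\le CT\big(\rho_T+q\rho_T^{1-1/\kappa}\big)+1.
\]
By Lemma~\ref{lem:count}(a), the left side is at least $cTM^{-1-\nu/2}=cTM^{-\kappa}$ for large $T$. Since $q\le4/M$, the number $z=\rho M^\kappa$ satisfies $z+4z^{1-1/\kappa}\ge c$. Hence $z\ge c$. \hfill\qed

\paragraph{Proof of Theorem \ref{thm:frontier}:}
If $\av a\le L$, then \eqref{eq:age} holds with $M=8L$. Part (i) thus follows from Proposition~\ref{prop:rule} and Lemma~\ref{lem:main}. For the remaining lower bounds, we replace each $T_k$ by $T_k\wedge T$. This changes nothing before time $T$ and gives $\E\sum_kb_k\phi_k=T\av{\bar b}_T$.

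\medskip\noindent\emph{Step 1: Upper bound in (ii).}
Let $m=\lceil\sqrt{\log L/\log\log L}\rceil$ and $n_j=\lceil L^{j/m}\rceil$ for $1\le j\le m$. The schedule consists of successive attempts. Stage $j$ of an attempt ends with an interaction at $\min\{t:B_t\le2/n_j\}\wedge n_j$, and succeeds if the new bias is at most $2/n_j$. A failure ends the attempt. If all $m$ stages succeed, the robo-advisor waits $L$ periods and interacts, which also ends the attempt.

We charge to each attempt the bias accumulated after its first stage and during the first stage of the next attempt. The very first stage is free, because $b_0=0$. Each stage $j\ge2$ costs at most $2n_j/n_{j-1}\le4L^{1/m}$, and the final wait costs at most $2$. The attempt ends at one of $m+1$ possible deadlines, so its last report has conditional expected bias at most $Cm$. Its conditional expected charge is therefore at most $CmL^{1/m}$.

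By Lemma~\ref{lem:two}(a), its conditional expected duration is at least $(c/\log L)^mL$. The attempts begun before $T$ last at most $T+(m+1)L$ periods in total. Summing over them gives
\[
\av{\bar b}\le CmL^{1/m}(C\log L)^m/L\le L^{-1}e^{C\sqrt{\log L\log\log L}}.
\]

\noindent\emph{Step 2: Lower bound in (ii).}
Now put
\[
m=\big\lfloor\sqrt{\log L/\log\log L}\big\rfloor,\qquad r=(\log L)^{1/4},\qquad A=r^m,\qquad x_j=A^{m-j}L^{-3/4}\quad(1\le j\le m).
\]
Then $\log A\asymp\sqrt{\log L\log\log L}$. Also $A^m\le L^{1/4}$, so $x_j\le L^{-1/2}$. The \emph{level} of $b$ is the largest $j$ with $b\le x_j$, or $0$ if there is none. Put $\Phi(b)=r^j$ if $b$ has level $j$. We claim that, for large $L$, for every $b$ of level $j<m$ and every $\tau$,
\begin{equation}\label{eq:drift}
\E\Phi(B_\tau)\le\Phi(b)+Cr\,b\,\E\tau.
\end{equation}
Note that $b>x_{j+1}$. By Lemma~\ref{lem:two}(b), outcomes of level at least $j+2$, if there are any, contribute at most $CAx_{j+2}\E\tau\le Cb\,\E\tau$. If $j=0$, the other outcomes contribute at most $1+Crx_1\E\tau$, which proves the claim in this case. If $j\ge1$, Markov's inequality and Lemma~\ref{lem:two}(c) give
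\[
\P(B_\tau\le x_j)\le\P(\tau>A^2/x_j)+\delta\le b\,\E\tau/A+\delta,\qquad \delta:=C\sqrt{\log\log L/\log L}.
\]
Outcomes of level at most $j+1$ then contribute at most $r^{j-1}+r^{j+1}\delta+b\,\E\tau$. Since $r^{-1}+r\delta\le1$ for large $L$, \eqref{eq:drift} follows.

Sum $\Phi(b_{k+1})-\Phi(b_k)$ over those $k$ with $T_k<T$ and $b_k>x_m$. By \eqref{eq:drift}, the expectation is at most $CrT\av{\bar b}_T$. Split these indices into $Q$ maximal runs of consecutive integers. Every run except possibly the last is followed by a report of level $m$, so its sum is at least $A-A/r\ge A/2$. The last run contributes at least $-A$. Thus
\[
\tfrac12A(\E Q-3)\le CrT\av{\bar b}_T.
\]
If $\av{\bar b}>x_m/4$, the desired bound is immediate. Otherwise, Lemma~\ref{lem:count}(b) with $x=x_m$ gives $\E Q\ge cT/L$. Hence $\av{\bar b}\ge cA/(rL)$, which proves (ii).

\medskip\noindent\emph{Step 3: Part (iii).}
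The upper bound is attained with period $L$. For the lower bound, we compute $b_k$ from the first three coordinates, which can only decrease it. Lemma~\ref{lem:three} gives $\E[1/b_1]\le C\sqrt T$ and, for $k\ge1$ with $T_k<T$,
\[
\E_k[1/b_{k+1}]\le C\sqrt{\E_k\phi_k}\le\frac1{2b_k}+Cb_k\E_k\phi_k.
\]
Summing, $\E\sum_{k\ge1}1/b_k\le C\sqrt T+CT\av{\bar b}_T$. The number of periods $n<T$ with $a_n<M$ is
\[
\sum_k(\phi_k\wedge M)\le M+\sqrt M\sum_{k\ge1}\sqrt{\phi_k}\le M+\sqrt M\sum_{k\ge1}\big(b_k\phi_k+1/b_k\big).
\]
By \eqref{eq:age}, its expectation is at least $7T/8-o(T)$. Hence $\av{\bar b}\ge cM^{-1/2}$. \hfill\qed

\section{Proofs and Auxiliary Results for Section \ref{sec:perf}}\label{app:C}

\paragraph{Proof of Theorem \ref{thm:loss}:}

\emph{Step 1: Upper bounds.}
Suppose a schedule does not depend on the shocks and has $\phi_k\le L$. Conditionally on $(Y,X)$, we have $\E|\zeta_n|\le CpL$, $\E e^{\zeta_n}=1$ and $\E|e^{\zeta_n}-1|\le2pL$. Since $|e^{x+\zeta}-1|\le e^\zeta(e^{|x|}-1)+|e^\zeta-1|$,
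\begin{equation}\label{eq:split}
\R^{\log}\le\beta\av{\bar b}+CpL,\qquad \R\le\av{e^{\beta\bar b}-1}+2pL.
\end{equation}
If a schedule instead interacts at every shock, then $\zeta_n=0$ and these bounds hold without their last terms.

For the calendar class, use the period $L=\lceil(\beta/p)^{2/3}\rceil$. The loss is at most $C(\beta L^{-1/2}+pL)$.

For the client-triggered class, interact exactly at the shocks. The $\phi_k$ are then independent geometric variables, independent of $X$, with $\E\phi_k=1/p$ and $\E\phi_k^{-1/2}\le C\sqrt p$. Each report thus causes an expected total loss of at most $C\beta p^{-1/2}$. Reports arrive at rate $p$, so the loss is at most $C\beta\sqrt p$.

For the market-triggered class, use Proposition~\ref{prop:rule} with $L=\lceil(\beta/p)^{1/(1+\kappa)}\rceil$. The loss is at most $C(\beta L^{-\kappa}+pL)$. For the unrestricted class, use the version that also interacts at shocks, with $L=\lceil1/p\rceil$. The loss is at most $C\beta p^\kappa$.

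These bounds hold for $\R^{\log}$, and also for $\R$ when $\beta\le K$. They have the stated orders.

\medskip\noindent\emph{Step 2: Reduction of the lower bounds.}
Put $R_1=\av{|u|\wedge1}$ and $R_\beta=\av{|u|\wedge\beta}$. Then $\R^{\log}\ge\max(R_1,R_\beta)$, $\R\ge cR_1$ and $R_1\le KR_\beta$. If $\beta\le K$, then also $\R\ge cR_\beta$. It therefore suffices to bound $R_1$ in the first two rows and $R_\beta$ in the last two. All four rates are at most $C$ in the given range of $\beta$. We may thus assume that $R_1$ is below any fixed small constant.

\medskip\noindent\emph{Step 3: A small loss forces timely interaction.}
Consider any schedule. If period $n$ is not clean and $j\le n$ is the time of the last shock, then $u_n=u_{j-1}+\epsilon_j$. The size of a shock has a bounded density, so for $\delta\in(0,1)$,
\[
\P(n\text{ is not clean},\ |u_n|\le\delta)\le\sum_{j\le n}Cp\delta(1-p)^{n-j}\le C\delta.
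\]
The long-run fraction of periods that are not clean is thus at most $C\delta+R_1/\delta$. This is at most $1/16$ if $\delta$ and then $R_1$ are small enough. Moreover, $\P(n\text{ is clean},\ a_n\ge M)\le(1-p)^M$. Hence \eqref{eq:age} holds with
\begin{equation}\label{eq:M1}
M=\lceil3/p\rceil.
\end{equation}

Now suppose that the schedule does not depend on the shocks. Conditionally on $(Y,X)$, period $n$ fails to be clean with probability at least $c(pa_n\wedge1)$. Given that it is not clean, $\zeta_n$ has a density bounded by $C$, so $|u_n|\wedge1$ has conditional mean at least $c$. Thus $\av{\one_{\{a\ge M\}}}\le C_2R_1/(pM\wedge1)$ for a constant $C_2$. Assuming $R_1\le1/(8C_2)$, we see that \eqref{eq:age} holds with
\begin{equation}\label{eq:M2}
M=1+\lfloor8C_2R_1/p\rfloor.
\end{equation}
In both cases $pM\le4$.

\medskip\noindent\emph{Step 4: Schedules that ignore the market.}
Condition on $(Y,\epsilon)$, which determines the schedule. For $k\ge1$ and $T_k\le n<T_{k+1}$, the error $u_n$ is Gaussian with variance at least $\beta^2\sigma_-^2/\phi_{k-1}$. The conditional mean of $|u_n|\wedge1$ is therefore at least $c\min(1,\beta\phi_{k-1}^{-1/2})$.

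At most $T/(2M)$ reports before $T$ follow an interval longer than $2M$. They account for at most $T/2$ of the periods with $a_n<M$, and the initial report accounts for at most $M$. By \eqref{eq:age}, at least $3T/8-o(T)$ periods, in expectation, use a report with $\phi_{k-1}\le2M$. Hence
\[
R_1\ge c\min(1,\beta M^{-1/2}).
\]
With \eqref{eq:M1}, this gives $R_1\ge c\beta p^{1/2}$. For calendar schedules, use \eqref{eq:M2}. If $R_1\le p$, then $M\le C$ and $R_1\ge c$. Otherwise $M\le CR_1/p$, and solving the inequality gives $R_1\ge c\beta^{2/3}p^{1/3}$.

\medskip\noindent\emph{Step 5: Schedules that observe the market.}
In a clean period, $|u_n|\wedge\beta=\beta(\bar b_n\wedge1)$. Lemma~\ref{lem:main} therefore gives
\[
R_\beta\ge c\beta M^{-\kappa}.
\]
With \eqref{eq:M1}, this gives $R_\beta\ge c\beta p^\kappa$. For market-triggered schedules, \eqref{eq:M2} gives $M\le1+CR_\beta/p$. If $R_\beta\le p$, then $M\le C$ and $R_\beta\ge c$. Otherwise $R_\beta^{1+\kappa}\ge c\beta p^\kappa$. \hfill\qed

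\paragraph{Proof of Corollary \ref{cor:cont}:}
Parts (i) and (ii) follow from Theorem~\ref{thm:loss}, because $\beta\sqrt p=\beta_0\sqrt{p_0}$ is constant.

For (iii), put $L=\lceil\ell/h\rceil$ and $\lambda=L^{-\kappa}$, so that the deadline in $\tau_\lambda$ is $L$. Alternate between intervals of length exactly $L$ and intervals ended by $\tau_\lambda$. Each cycle has two interactions and lasts at least $L$ periods.

The variable $\beta B_L$ is the absolute value of a centered Gaussian variable with variance at most $\beta_0^2\sigma_+^2/\ell$. Hence $e^{\beta B_L}$ has $L^2$-norm at most a constant $C_\ell$ that does not depend on $h$. Adding the expected costs of the two intervals and using Cauchy--Schwarz,
\[
\av{e^{\beta\bar b}-1}\le C_\ell\,\frac{\E\tau_\lambda}{L}+\big(e^{\beta\lambda}-1\big)+C_\ell\,\P(\tau_\lambda=L)^{1/2},
\]
where the expectation and probability are replaced by their suprema over volatility paths. By Lemma~\ref{lem:upper}, both $\E\tau_\lambda/L$ and $\P(\tau_\lambda=L)$ are at most $C\sqrt{N/L}\le CL^{\kappa/3-1/2}$. This tends to zero because $\kappa<3/2$. Also $\beta\lambda=O(h^{\kappa-1/2})\to0$. The bound on $\R$ now follows from \eqref{eq:split}, since $pL\to p_0\ell$. \hfill\qed

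\end{document}
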